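\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\ee}{\mathbb E}
\newcommand{\pp}{\mathbb P}
\newcommand{\vep}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[The minimal risk beyond uniform convergence]{Estimates of the minimal risk beyond uniform convergence: a sharp logarithmic gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper we determine how far upper confidence bounds for the minimal risk can be improved by uniform laws of large numbers, when the losses may first be replaced by arbitrary minorants. We construct learning machines whose minimal empirical risk converges to the minimal risk at the rate $n^{-1/2}$, although no class of minorants proves that it converges at all. For one of them the rate holds under every distribution. We then measure the gap. Consider the machines with bounded losses which can be learned to accuracy $\vep$ from a fixed number of observations, and whose quantitative box dimension is at most $N$. The bias of their minimal empirical risk is $O(\vep)$, whereas the best bound furnished by minorants has worst-case order exactly $\min\{1,\vep\log N/\log n\}$. For these machines the condition $n\gg N$ of Wu and Yang can thus be relaxed to a small power of $N$, but no choice of minorants removes the dimension.
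\end{abstract}
\maketitle

\section{Introduction}

\subsection{The two sides of the Empirical Risk Principle.}
A learning machine is a family $\{Q_\theta;\ \theta\in\Theta\}$ of loss functions on a sample space $S$. Let $L_n$ be the empirical measure of $n$ independent observations of law $\mu$, and put
$$
R(\theta)=\mu(Q_\theta),\qquad R_{E,n}(\theta)=L_n(Q_\theta),\qquad R_*=\inf_\theta R(\theta).
$$
The Empirical Risk Principle (ERP) asks that, for every $t>0$,
$$
p_+(n,t)=\pp\big(R_*>\inf_\theta R_{E,n}(\theta)+t\big),\qquad
p_-(n,t)=\pp\big(R_*<\inf_\theta R_{E,n}(\theta)-t\big)
$$
tend to zero. Wu and Yang \cite{WY} give non-asymptotic estimates of both. Their estimates of $p_-$ are free of the dimension. Their estimates of $p_+$ \cite[Corollary 3.5, Theorems 3.7 and 3.10]{WY} rest on uniform convergence. They are designed for $n\gg N$, where $N$ is a quantitative box dimension (see \cite[Remark 3.8]{WY}):
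\begin{equation}\label{box}
\log\big(1+\mathcal P(\Theta,d_{\psi_1},s)\big)\le N\log(1/s),\qquad 0<s\le 1/e.
\end{equation}
Here $\mathcal P$ is the packing number and $d_{\psi_1}(\theta,\theta')=\|Q_\theta-Q_{\theta'}\|_{\psi_1}$.

For losses in $[0,1]$, the bounded differences inequality gives
$$
p_+(n,\Delta_n+t)\le e^{-2nt^2},\qquad \Delta_n:=R_*-\ee\inf_\theta R_{E,n}(\theta).
$$
So the problem is to bound the bias $\Delta_n$. For an arbitrary machine it depends on $N$. But it is small in every dimension whenever some rule learns the machine from few observations (see \eqref{truebias} below). We ask how much of this can be recovered from a uniform law of large numbers.

\subsection{Uniform convergence of minorants.}
The uniform law need not be applied to the losses themselves. Call $(g_\theta)_{\theta\in\Theta}$ a family of \emph{minorants} if each $g_\theta$ is a real $\mu$-integrable function with $g_\theta\le Q_\theta$ on $S$. It may depend on $\mu$ and $n$. Clearly
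\begin{equation}\label{Un}
\Delta_n\le U_n:=\inf_{(g_\theta)}\Big\{R_*-\inf_\theta\mu(g_\theta)+\ee\sup_\theta(\mu-L_n)(g_\theta)\Big\}.
\end{equation}
We write $\overline U_n\ge U_n$ for the same infimum with $|(\mu-L_n)(g_\theta)|$ in the last term. The standard proofs of the ERP are choices of minorants:
\begin{enumerate}[(a)]
\item $g_\theta=Q_\theta$ in Glivenko--Cantelli theory;
\item truncations of $Q_\theta$ in the small-ball method \cite{Men}, and a truncation minus an envelope in \cite[Theorem 3.10]{WY};
\item infima of the losses over neighbourhoods in Wald's argument \cite{Wald};
\item one loss lying below all the others, in what Vapnik calls trivial consistency \cite[Chapter 2]{Vap};
\item tangent planes at a minimizer of $R$ for convex losses, as in \cite{GJN}. For $1$-Lipschitz losses on a Euclidean unit ball they give $U_n=O(n^{-1/2})$ in every dimension.
\end{enumerate}

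\subsection{Some known results.}
Vapnik and Chervonenkis \cite{VC}, \cite[Chapter 2]{Vap} considered bounded losses and required the ERP on every set $\{R\ge c\}$. They proved that this stronger property is equivalent to one-sided uniform convergence, and they characterized the latter by the existence of close minorants with small entropy. Their theorem does not cover the ERP on $\Theta$ alone.

Shalev-Shwartz, Shamir, Srebro and Sridharan \cite{SSSS} showed that a machine can be learnable without uniform convergence, and Feldman \cite{Fel} obtained a gap linear in the dimension. These convex examples defeat choice (a), but their ERP is explained by (e). The possible failure of uniform convergence for particular algorithms, and its repair by surrogate classes, are discussed in \cite{NK,NDR}. To our knowledge no machine was known for which $\Delta_n\to0$ while $U_n$ stays away from zero. Nor do we know an earlier general bound on $U_n$ for learnable machines with $n\ll N$.

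\subsection{Purposes of this work.}
We prove three things.
\begin{enumerate}
\item The ERP can hold with Gaussian confidence, even under all laws, while $U_n\ge1/12$ for every $n$ (Theorem \ref{thmA}). The phenomenon has a quantitative form for finite machines (Theorem \ref{thmB}).
\item For every learnable machine, suitable minorants replace $N$ by $\log N$ (Theorem \ref{thmC}).
\item The two results match. For machines learnable to accuracy $\vep$ and satisfying \eqref{box}, in the range given in Theorem \ref{thmD},
$$
\Delta_n\le2\vep,\qquad\text{whereas}\qquad \sup U_n\asymp\min\Big\{1,\ \vep\,\frac{\log N}{\log n}\Big\}.
$$
\end{enumerate}

Several ingredients are borrowed. Observations which reveal the parameter appear in \cite{DSBS}, and one-time pads were used for a different lower bound in learning theory in \cite{JAD}. Lemma \ref{lem2} is a sample compression argument \cite{LW}. The new point in our examples is a recursion in which each pad hides all the preceding ones. Lemma \ref{lem3} adapts the minimax proof of the hard-core lemma \cite{Imp}. Running a learner on a reference law to obtain a prior or a cover is done in \cite{Cat,HKLM}, and Lemma \ref{lem4} is the usual PAC-Bayesian inequality. The new point in the upper bound is the iteration of these two lemmas over scales of information.

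\subsection{Organization.}
The lower bounds are stated in Section 2 and the upper bounds in Section 3. Sections 4 and 5 contain their proofs.

\medskip
\noindent{\bf Notations.}
\begin{itemize}
\item $[m]=\{1,\dots,m\}$, and $\|f\|_{\psi_1}=\inf\{s>0;\ \mu(e^{|f|/s})\le2\}$.
\item $C$ is a universal constant which may vary, and $\asymp$ denotes equality up to universal factors.
\item For a probability $\rho$ on a finite set $\Theta$, $Q_\rho=\sum_\theta\rho(\theta)Q_\theta$.
\end{itemize}

\section{Lower bounds for all families of minorants}

\subsection{Framework}
Throughout the paper we assume

\medskip
\noindent{\bf (H)} {\it $S$ is a Polish space, $\Theta$ is a standard Borel space, and $(z,\theta)\mapsto Q_\theta(z)$ is a Borel function with values in $[0,1]$.}
\medskip

The set $\Theta$ is countable in all our results except Theorem \ref{thmA}(2). There the expectation in \eqref{Un} is an outer expectation, so no regularity of $g_\theta$ in $\theta$ is required.

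\begin{defn}
A machine is \emph{$(\ell,\vep)$-learnable} if there is a measurable, possibly randomized, rule $\hat\theta:S^\ell\to\Theta$ with the following property. For every law $\nu$, when the rule is applied to $\ell$ independent observations of law $\nu$,
$$
\ee\,\nu(Q_{\hat\theta})\le\inf_\theta\nu(Q_\theta)+\vep .
$$
\end{defn}

Learnability implies the ERP, as observed in \cite{SSSS}. Indeed, apply the rule with $\nu=L_n$. Its output depends on at most $\ell$ of the $n$ observations, and each of the others has conditional expected loss at least $R_*$. Hence $\ee\inf_\theta R_{E,n}(\theta)+\vep\ge(1-\ell/n)R_*$, and
\begin{equation}\label{truebias}
\Delta_n\le\vep+\ell/n .
\end{equation}

\subsection{The ERP without Glivenko--Cantelli minorants}

\begin{thm}\label{thmA}
\begin{enumerate}
\item {\bf (For one law)} There are a countable machine with losses in $\{0,1\}$ and a law $\mu$ with $R_*=1/2$ such that, for all $n\ge1$ and $t>0$,
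$$
p_+(n,t)\le3e^{-2nt^2}\qquad\text{and}\qquad U_n\ge\tfrac14 .
$$
\item {\bf (For all laws)} There is a machine with losses in $\{0,\frac13,1\}$ such that, under every law,
$$
p_+(n,t)\le10e^{-nt^2/2},\qquad n\ge1,\ t>0 .
$$
It is $(\ell,3/\sqrt\ell)$-learnable by empirical risk minimization for every $\ell$. Nevertheless there is a law $\mu$ with $R_*=1/2$ for which $U_n\ge\frac1{12}$ for all $n\ge1$.
\end{enumerate}
\end{thm}

The proof shows that a family of minorants with $\ee\sup_\theta(\mu-L_n)(g_\theta)\to0$ has minimal risk at most $0$ in the first case, and at most $1/3$ in the second.

\subsection{Finite machines}
The second machine is uncountable, and it is not separable in the sense assumed in \cite{WY}. The next result shows that the obstruction already occurs on finite sets.

\begin{thm}\label{thmB}
For all integers $n,K\ge1$ there is a machine with $S$ and $\Theta$ finite and
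$$
\log(1+|\Theta|)\le(17n^2)^K
$$
which has the following properties.
\begin{enumerate}
\item Under every law, $p_+\big(\ell,\frac1{6K}+t\big)\le10e^{-\ell t^2/2}$ for all $\ell\ge1$, $t>0$. The machine is $\big(\ell,\frac1{6K}+\frac3{\sqrt\ell}\big)$-learnable for every $\ell$.
\item Under the uniform law on $S$, $U_n\ge\frac1{24}$.
\item The VC dimension of the subgraphs of the losses is at most $C(n+\log K)$.
\end{enumerate}
\end{thm}

\begin{rmk}\label{local}
Localization does not avoid these bounds. A peeling argument typically yields an inequality
$$
(\mu-L_n)(g_\theta)\le\tfrac12\big(\mu(g_\theta)-R_*\big)+\xi,\qquad\theta\in\Theta,
$$
with a random remainder $\xi$. By \eqref{offset} below, in each of the three examples $\ee\xi$ obeys the lower bound stated for $U_n$, whatever the minorants. (With the factor $1$ in place of $\frac12$ and $g_\theta=Q_\theta$, the inequality merely restates the ERP.)
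\end{rmk}

\section{Upper bounds in terms of the logarithm of the dimension}

\subsection{Finite parameter sets}

\begin{thm}\label{thmC}
Let the machine be $(\ell,\vep)$-learnable, with $|\Theta|\le e^N$ and $N\ge2$. Then for every law $\mu$, every $n\ge3$ and every $r\ge2$,
\begin{equation}\label{upper}
\overline U_n\le\Big\lceil\frac{\log N}{\log r}\Big\rceil\Big(\vep+\frac{3\ell r}{n}\Big)+\sqrt{\frac{2\ell\log n}{n}} .
\end{equation}
It is enough that the learning rule works for the laws $\nu\le n^{2N}\mu$.
\end{thm}

\subsection{The exact order under the $d_{\psi_1}$-entropy condition}

\begin{thm}\label{thmD}
Let $0<\vep\le1$, $\ell\ge\vep^{-2}$, $n\ge\max\{\ell^3,17\}$ and $N\ge n^3$. Take suprema over all countable $(\ell,\vep)$-learnable machines and all laws $\mu$ satisfying \eqref{box}. Then $\sup\Delta_n\le2\vep$, and
$$
\frac1{576}\min\Big\{1,\vep\frac{\log N}{\log n}\Big\}\le\sup U_n\le\sup\overline U_n\le C\min\Big\{1,\vep\frac{\log N}{\log n}\Big\}.
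$$
\end{thm}

\begin{rmk}
\begin{enumerate}
\item Fix $\ell$, $\vep$ and a precision $\delta$ with $C\vep\le\delta\le1/C$. As $N\to\infty$, the sample size at which minorants guarantee this precision is $N^{\kappa}$ with $\kappa\asymp\vep/\delta$.

\item Suppose that a finite machine is $(\ell,C\ell^{-\alpha})$-learnable for all $\ell$, for a fixed $\alpha>0$. Taking $r=2$ and $\ell=\lceil n^{1/(1+\alpha)}\rceil$ in \eqref{upper}, we see that $n\gg(\log N)^{1+1/\alpha}$ suffices. Some power of $\log N$ is necessary, at least for $\alpha\le1/3$. Indeed, the machine of Theorem \ref{thmB} with $K=n$ is $(\ell,C\ell^{-1/3})$-learnable for all $\ell$: use part (1) for $\ell\le n^3$, and part (3) with the VC bound $C\sqrt{n/\ell}$ for $\ell>n^3$. It has $U_n\ge1/24$ with $n\asymp\log N/\log\log N$.

\item The same machine has VC dimension $O(n)$ and is $(\ell,4/\sqrt\ell)$-learnable for $\ell\le n^2$. So $N$ cannot be replaced by the VC dimension in \eqref{upper}. In terms of the VC dimension, minorants do not improve the classical linear requirement on $n$.

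\item The examples satisfy the ERP under all laws and are also learnable. The upper bounds use learnability. We do not prove them under the sole assumption that $\Delta_\ell\le\vep$ for all laws.
\end{enumerate}
\end{rmk}

\section{Proofs of the lower bounds}

\subsection{Two lemmas}
In all the examples, $S=\{1,2\}\times W$ has two halves $B_j=\{j\}\times W$, and $\mu$ is the product of the uniform law on $\{1,2\}$ with a law $\lambda$ on $W$. The machine consists of the two losses $\one_{B_1},\one_{B_2}$ and of losses
$$
Q_\theta=1-w_\theta\one_{A_\theta},\qquad\theta\in\Theta_0,
$$
where $A_\theta\subset S$ and $w_\theta\in[0,1]$ takes finitely many values.

The first lemma concerns a parameter which fits two samples, one in each half. The two samples may be dependent.

\begin{lem}\label{lem1}
Suppose that a random parameter $\vartheta$ and two random vectors $X,Y$, each of law $\lambda^{\otimes n}$, can be defined on one probability space so that
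\begin{equation}\label{fit}
\ee\,\frac1{2n}\sum_{i=1}^n\big[Q_\vartheta(1,X_i)+Q_\vartheta(2,Y_i)\big]\le a .
\end{equation}
Then every family of minorants satisfies
\begin{equation}\label{offset}
\ee\sup_\theta\big\{\mu(g_\theta)-2L_n(g_\theta)\big\}\ge-a .
\end{equation}
Consequently $\inf_\theta\mu(g_\theta)\le a+2\,\ee\sup_\theta(\mu-L_n)(g_\theta)$, and $U_n\ge(R_*-a)/2$.
\end{lem}

\begin{proof}
Let $(\sigma_i,V_i)_{i\le n}$ have law $\mu^{\otimes n}$ and be independent of $(\vartheta,X,Y)$. Put
$$
(Z_i',Z_i'')=\begin{cases}\big((1,X_i),(1,V_i)\big)&\text{if }\sigma_i=1,\\ \big((2,V_i),(2,Y_i)\big)&\text{if }\sigma_i=2.\end{cases}
$$
Each of $Z'$ and $Z''$ has law $\mu^{\otimes n}$. Let $L_n',L_n''$ be their empirical measures, and let $\ee'$ denote integration in $(\sigma,V)$ only. For every fixed integrable $g$,
$$
\ee'\big[L_n'(g)+L_n''(g)\big]=\mu(g)+\frac1{2n}\sum_{i}\big[g(1,X_i)+g(2,Y_i)\big].
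$$
Let $F$ be any measurable function on $S^n$ which majorizes the supremum in \eqref{offset}. Taking $g=g_\vartheta\le Q_\vartheta$, we obtain
$$
\ee'\big[F(Z')+F(Z'')\big]\ge-\frac1n\sum_i\big[Q_\vartheta(1,X_i)+Q_\vartheta(2,Y_i)\big].
$$
Integration gives \eqref{offset}. The second assertion follows from $\mu(g)-2L_n(g)=2(\mu-L_n)(g)-\mu(g)$. Finally, put $b=\inf_\theta\mu(g_\theta)\le R_*$, which we may suppose finite. The expression in \eqref{Un} is at least $R_*-b+(b-a)/2\ge(R_*-a)/2$.
\end{proof}

The second lemma gives the ERP under all laws, provided that one point in each half nearly identifies the parameter.

\begin{lem}\label{lem2}
Suppose that $w_\theta\le2/3$, and that there are $\eta\ge0$ and a map $\theta\mapsto\theta^-$ of $\Theta_0$ into itself such that
\begin{enumerate}[(a)]
\item $Q_{\theta^-}\le Q_\theta+\eta$ on $S$;
\item for every $(x,y)\in B_1\times B_2$, the family $\mathcal C(x,y)=\{A_{\theta^-};\ x,y\in A_\theta\}$ is finite, is totally ordered by inclusion, and depends measurably on $(x,y)$.
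\end{enumerate}
Put $\theta^-=\theta$ for the two losses $\one_{B_j}$. Then under every law $\nu$, with probability at least $1-10e^{-nt^2/2}$, every empirical minimizer $\hat\theta$ satisfies
\begin{equation}\label{comp}
R(\hat\theta^-)\le\inf_\theta R_{E,n}(\theta)+\eta+t .
\end{equation}
In particular $p_+(n,\eta+t)\le10e^{-nt^2/2}$, and $\ee R(\hat\theta^-)\le R_*+\eta+3/\sqrt n$ for every measurable choice of $\hat\theta^-$.
\end{lem}

\begin{proof}
We may assume that $t\le1$ and $nt^2>4$, so that $t>4/n$. By (a), if \eqref{comp} fails then
\begin{equation}\label{fail}
R(\hat\theta^-)-R_{E,n}(\hat\theta^-)>t .
\end{equation}
By Hoeffding's inequality, this happens for one of the losses $\one_{B_j}$ with probability at most $2e^{-2nt^2}$.

Suppose that $\hat\theta\in\Theta_0$, and let $a_j=L_n(A_{\hat\theta}\cap B_j)$. Comparing $\hat\theta$ with the losses $\one_{B_j}$ gives
$$
\tfrac23(a_1+a_2)\ge\max_jL_n(B_j)\ge\max\{a_1,a_2,\tfrac12\}.
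$$
Hence $\min\{a_1,a_2\}\ge(a_1+a_2)/3\ge1/4$. Write $Z_1,\dots,Z_n$ for the sample, and for $i\ne j$ let
$$
F_{ij}=\big\{Z_i\in B_1,\ Z_j\in B_2,\ \exists A\in\mathcal C(Z_i,Z_j):\ L_n(A)-\nu(A)>3t/2\big\}.
$$
Then \eqref{fail} implies that at least $n^2/16$ of these events occur.

Condition on $Z_i,Z_j$, and replace them in $L_n$ by two fresh observations. This changes $L_n(A)$ by at most $2/n<t/2$. The sets of a finite chain are sublevel sets of one real function. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas} states that an empirical distribution function deviates somewhere by more than $t$ with probability at most $2e^{-2nt^2}$. Therefore
$$
\pp(F_{ij})\le\nu(B_1)\nu(B_2)\cdot2e^{-2nt^2}\le\tfrac12e^{-2nt^2}.
$$
By Markov's inequality this case contributes at most $8e^{-2nt^2}$, which proves \eqref{comp}. The last assertion follows from $\ee\inf_\theta R_{E,n}(\theta)\le R_*$ and $\int_0^\infty\min\{1,10e^{-u^2/2}\}du\le3$.
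\end{proof}

\subsection{Proof of Theorem \ref{thmA}(1)}
Let $q_m=2^{m+10}m^2$ and $W=\prod_{m\ge1}[q_m]^m$, with the product $\lambda$ of the uniform laws. The parameters in $\Theta_0$ are the $m\times m$ matrices $M$ over $[q_m]$, for all $m\ge1$. Put $w_M=1$ and
$$
A_M=\{(1,x);\ x^{m}\text{ is a row of }M\}\cup\{(2,y);\ y^{m}\text{ is a column of }M\},
$$
where $x^m$ is the $m$-th component of $x$. As $\mu(A_M)\le m/q_m<1/2$, we have $R_*=1/2$.

Given $n$, let $\vartheta$ be a uniform $n\times n$ matrix. Use its rows as the $n$-th components of $X_1,\dots,X_n$ and its columns as those of $Y_1,\dots,Y_n$. Draw all other components independently. Then \eqref{fit} holds with $a=0$, so $U_n\ge1/4$.

To bound $p_+(n,t)$ we may assume that $t<1/2$. Call $x,y\in W$ \emph{linked} if $x^m$ and $y^m$ have a common symbol for some $m$. A fixed $x$ is linked to a random $y$ with probability at most $\sum_mm^2/q_m=2^{-10}$.

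Outside an event of probability $2e^{-2nt^2}$, both $L_n(B_j)$ lie in $[\frac12-t,\frac12+t]$. If moreover $\inf_\theta R_{E,n}(\theta)<\frac12-t$, then $L_n(A_M)>\frac12+t$ for some $M$. So there is a set $I$ of more than $n/2$ observations, meeting both halves, in which all pairs from opposite halves are linked.

Condition on the halves to which the observations belong, and fix $I$. Choose a spanning tree of the complete bipartite graph on $I$. Exposing the observations along the tree shows that all its edges are linked with probability at most $2^{-10(|I|-1)}\le2^{-10n/4}$. The union over $I$ has probability at most $2^{-3n/2}\le e^{-2nt^2}$. \qed

\subsection{Proof of Theorem \ref{thmA}(2)}

\noindent{\bf Step 1 (the machine).}
We define finite sets $W_k$ and finite groups $G_k$ recursively. Let $W_0$ be a point. Let $G_k$ be the group of subsets of $\{1,2\}\times W_{k-1}$ under symmetric difference, written $+$, and let
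$$
W_k=W_{k-1}\times\{0,1\}\times G_k^{\{0,1\}^k}.
$$
Let $W$ be the resulting infinite product, $\lambda$ the product of the uniform laws, and $P_k:S\to\{1,2\}\times W_k$ the projection. For each $k$, a point $x\in W$ has an \emph{address} $u_k(x)\in\{0,1\}^k$, formed by its first $k$ coordinates in $\{0,1\}$, and a \emph{table} $T_k^x:\{0,1\}^k\to G_k$.

Let $\Theta_0$ consist of the finite sets $A\subset S$ which meet both halves and satisfy, for all sufficiently large $k$,
\begin{equation}\label{self}
T_k^x(u_k(y))+T_k^y(u_k(x))=P_{k-1}(A)\qquad\text{for all }(1,x),(2,y)\in A .
\end{equation}
Put $Q_A=1-\frac23\one_A$. Since $\mu(A)=0$, we have $R_*=1/2$ under $\mu$.

\medskip
\noindent{\bf Step 2 (the ERP).}
Suppose that $A,A'\in\Theta_0$ share a point in each half. By \eqref{self}, $P_k(A)=P_k(A')$ for all large $k$. As the sets are finite, $A=A'$. Thus Lemma \ref{lem2} applies with $A^-=A$ and $\eta=0$, each $\mathcal C(x,y)$ having at most one element.

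As to measurability, $\Theta_0$ is a Borel subset of the space of compact subsets of $S$. By the uniqueness just shown and the Lusin--Souslin theorem, $A$ is a Borel function of the pair of points, defined on a Borel set. By the proof of Lemma \ref{lem2}, an empirical minimizer in $\Theta_0$ contains a sample point from each half. So it can be selected measurably among finitely many candidates.

\medskip
\noindent{\bf Step 3 (the coupling).}
Draw the address bits of $X_1,\dots,X_n$, $Y_1,\dots,Y_n$, and all tables of the $X_i$, independently and uniformly. Almost surely there is a first $k_0$ such that the $2n$ addresses of order $k_0$ are distinct. We construct the tables of the $Y_j$ by induction on $k$. Let
$$
\vartheta=\{(1,X_i);\ i\le n\}\cup\{(2,Y_j);\ j\le n\}.
$$
The set $P_{k-1}(\vartheta)$ is known before stage $k$. For $k\ge k_0$ put
$$
T_k^{Y_j}(u_k(X_i))=T_k^{X_i}(u_k(Y_j))+P_{k-1}(\vartheta),\qquad i,j\le n .
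$$
All other entries, including all those of order $k<k_0$, are fresh and uniform.

Condition on the addresses and on all tables of order less than $k$. The $n^2$ entries $T_k^{X_i}(u_k(Y_j))$ are independent and uniform. They are copied, with a fixed shift, to $n^2$ distinct places. So the tables of order $k$ of the $Y_j$ are conditionally independent and uniform. It follows that $Y$, like $X$, has law $\lambda^{\otimes n}$.

By construction $\vartheta\in\Theta_0$, so \eqref{fit} holds with $a=1/3$. Lemma \ref{lem1} gives $U_n\ge1/12$. \qed

\subsection{Proof of Theorem \ref{thmB}}
We stop the recursion after $K$ stages. The last pad is then not revealed, and we arrange that forgetting it costs only $1/(6K)$.

\medskip
\noindent{\bf Step 1 (the machine).}
Let $m=4n$, $G_1=\mathbb Z/2\mathbb Z$, and
$$
G_k=G_1^{m\times m}\times\dots\times G_{k-1}^{m\times m},\qquad k\ge2 .
$$
The set $\Theta_0$ consists of the sequences $\theta=(M_1,\dots,M_k)$ of length $0\le k\le K$, with $M_h\in G_h^{m\times m}$. Let $c_1(\theta)=0$, and let $c_h(\theta)=(M_1,\dots,M_{h-1})\in G_h$ for $2\le h\le k$. Write $M_h'$ for the matrix obtained by adding $c_h(\theta)$ to every entry of $M_h$.

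Let $W=[m]\times\prod_{h\le K}G_h^m$, with the uniform law $\lambda$. For $\theta$ of length $k$ put $w_\theta=\frac12+\frac k{6K}$ and
\begin{align*}
A_\theta={}&\{(1,i,v);\ v_h=M_h(i,\cdot)\text{ for all }h\le k\}\\
&\cup\{(2,j,v);\ v_h=M_h'(\cdot,j)\text{ for all }h\le k\}.
\end{align*}
The empty sequence has constant loss $1/2$, and the other sequences have $\mu(A_\theta)\le1/2$. Hence $R_*=1/2$ under $\mu$.

There are $2^{s_k}$ sequences of length $k\ge1$, where $s_1=m^2$ and $s_k=(1+m^2)s_{k-1}$. So $1+|\Theta|\le2^{s_K+2}$ and $\log(1+|\Theta|)\le s_K\le(17n^2)^K$.

\medskip
\noindent{\bf Step 2 (proof of (1)).}
Let $\theta^-$ be $\theta$ without its last matrix, the empty sequence being fixed. Since $A_\theta\subset A_{\theta^-}$, condition (a) of Lemma \ref{lem2} holds with $\eta=1/(6K)$.

Fix $x=(1,i,v)$ and $y=(2,j,v')$. If both lie in $A_\theta$, then
$$
v_h(j)+v_h'(i)=c_h(\theta)
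$$
for every $h$ up to the length of $\theta$. Let $\theta_*$ be a longest sequence whose set contains $x$ and $y$. If $\theta$ is another such sequence, of length $k\ge2$, then $\theta^-=c_k(\theta)=c_k(\theta_*)$ is an initial segment of $\theta_*$. This is also true for $k\le1$, when $\theta^-$ is empty. The sets of the initial segments of $\theta_*$ are nested, which proves (b). Lemma \ref{lem2} gives (1).

\medskip
\noindent{\bf Step 3 (proof of (2)).}
Let $\vartheta=(M_1,\dots,M_K)$ be uniform. The map $(M_h)_h\mapsto(M_h')_h$ is a triangular bijection, so $(M_h')_h$ is uniform too. Let $I_1,\dots,I_n$ be uniform on $[m]$, independent of each other and of $\vartheta$. If $I_i\notin\{I_1,\dots,I_{i-1}\}$, put
$$
X_i=\big(I_i,(M_h(I_i,\cdot))_h\big),\qquad Y_i=\big(I_i,(M_h'(\cdot,I_i))_h\big).
$$
Otherwise give $X_i$ and $Y_i$ the index $I_i$ and fresh uniform vectors. Each of $X,Y$ has law $\lambda^{\otimes n}$.

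In the first case both losses in \eqref{fit} equal $1/3$. The second case has probability at most $(i-1)/m$. Thus \eqref{fit} holds with $a=\frac13+\frac23\cdot\frac n{2m}=\frac5{12}$, and $U_n\ge1/24$.

\medskip
\noindent{\bf Step 4 (proof of (3)).}
For each length $k$, the sets $A_\theta$ are unions of $2m$ cells of one partition of $S$. So on $p\ge2m$ points the machine produces at most $2+(K+1)(ep/2m)^{2m}$ loss vectors. This is less than $2^p$ when $p\ge C(m+\log K)$. \qed

\section{Proofs of the upper bounds}

\subsection{Proof of Theorem \ref{thmC}}
Let $\rho_\nu$ be the law of the output of the learning rule when its observations have law $\nu$. For $T>0$, let $\mathcal M_T$ be the set of probabilities $\rho$ on $\Theta$ with $\rho\le e^{\ell T}\rho_\mu$. It is convex and compact.

\begin{lem}\label{lem3}
Suppose that the rule works for all laws $\nu\le e^T\mu$. Then for every $\theta$ there are $\rho_{T,\theta}\in\mathcal M_T$ and a set $E_{T,\theta}$ with $\mu(E_{T,\theta})\le e^{-T}$ such that
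\begin{equation}\label{hard}
Q_\theta\ge Q_{\rho_{T,\theta}}-\vep-\one_{E_{T,\theta}}\qquad\text{on }S .
\end{equation}
\end{lem}

\begin{proof}
If $\nu\le e^T\mu$, then $\nu^{\otimes\ell}\le e^{\ell T}\mu^{\otimes\ell}$, so $\rho_\nu\in\mathcal M_T$. Hence
$$
\sup_{\nu\le e^T\mu}\ \min_{\rho\in\mathcal M_T}\nu(Q_\rho-Q_\theta)\le\vep .
$$
The function is affine in $\rho$ and in the finite-dimensional vector $(\nu(Q_{\theta'}))_{\theta'}$, which ranges over a convex set. By the minimax theorem, one $\rho\in\mathcal M_T$ satisfies $\nu(Q_\rho-Q_\theta)\le\vep$ for all these $\nu$. Let $E=\{Q_\rho-Q_\theta>\vep\}$. If $\mu(E)\ge e^{-T}$, then $\nu=\mu(\,\cdot\mid E)$ gives a contradiction. Since $Q_\rho-Q_\theta\le1$, \eqref{hard} follows.
\end{proof}

\begin{lem}\label{lem4}
Let $\pi$ be a probability on $\Theta$, let $(\xi_\theta)$ be bounded random variables, and let $J\ge0$, $\beta>0$. Then, with $\rho$ ranging over probabilities,
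$$
\ee\sup_{\rho\le e^J\pi}\sum_\theta\rho(\theta)\xi_\theta\le\frac1\beta\Big(J+\log\max_\theta\ee e^{\beta\xi_\theta}\Big).
$$
\end{lem}

\begin{proof}
By Jensen's inequality, $\beta\sum_\theta\rho(\theta)\xi_\theta\le J+\log\sum_\theta\pi(\theta)e^{\beta\xi_\theta}$. Take expectations and use Jensen's inequality again.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmC}]
{\bf Step 1 (the minorants).}
Let $K=\lceil\log N/\log r\rceil$ and $T_k=2r^k\log n$ for $0\le k\le K$. Since $T_{K-1}\le2N\log n$, Lemma \ref{lem3} applies to $T_0,\dots,T_{K-1}$. Starting from $\rho_\theta^K=\delta_\theta$, define for $k=K-1,\dots,0$
$$
\rho_\theta^k=\sum_{\theta'}\rho_\theta^{k+1}(\theta')\,\rho_{T_k,\theta'}\in\mathcal M_{T_k},\qquad
v_\theta^k=\sum_{\theta'}\rho_\theta^{k+1}(\theta')\,\one_{E_{T_k,\theta'}} .
$$
Averaging \eqref{hard} gives $Q_{\rho_\theta^{k+1}}\ge Q_{\rho_\theta^k}-\vep-v_\theta^k$. Therefore
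$$
g_\theta:=Q_{\rho_\theta^0}-K\vep-\sum_{k<K}v_\theta^k\le Q_\theta .
$$
As $\mu(v_\theta^k)\le e^{-T_k}\le n^{-2}$, we have
\begin{equation}\label{mean}
R_*-\inf_\theta\mu(g_\theta)\le K(\vep+n^{-2}).
\end{equation}
For every $k\le K$ there is a probability $\pi_k$, independent of $\theta$, with $\rho_\theta^k\le e^{\ell T_k}\pi_k$. For $k<K$ take $\pi_k=\rho_\mu$. For $k=K$ take the uniform law and use $T_K\ge N$.

\medskip
{\bf Step 2 (the exceptional sets).}
Let $\xi_{\theta'}=L_n(E_{T_k,\theta'})$ and $\beta=nT_k/2$. Then
$$
\ee e^{\beta\xi_{\theta'}}\le(1+e^{-T_k/2})^n\le e .
$$
Lemma \ref{lem4}, with $J=\ell T_{k+1}$ and $T_k\ge2$, gives $\ee\max_\theta L_n(v_\theta^k)\le(2\ell r+1)/n$. Since $v_\theta^k\ge0$,
\begin{equation}\label{exc}
\ee\max_\theta|(L_n-\mu)(v_\theta^k)|\le\frac{2\ell r+1}n+\frac1{n^2}.
\end{equation}

\medskip
{\bf Step 3 (the last mixtures).}
Let $\xi_{\theta'}=|(L_n-\mu)(Q_{\theta'})|$. Hoeffding's lemma gives $\ee e^{\beta\xi_{\theta'}}\le2e^{\beta^2/(8n)}$. Apply Lemma \ref{lem4} with $J=\ell T_0$ and optimize in $\beta$:
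\begin{equation}\label{last}
\ee\max_\theta|(L_n-\mu)(Q_{\rho_\theta^0})|\le\sqrt{\frac{2\ell\log n+\log2}{2n}}\le\sqrt{\frac{2\ell\log n}n}.
\end{equation}
Add \eqref{mean}, \eqref{last} and the $K$ inequalities \eqref{exc}. As $1/n+2/n^2\le\ell r/n$, we obtain \eqref{upper}.
\end{proof}

\subsection{Proof of Theorem \ref{thmD}}
The bound on $\Delta_n$ follows from \eqref{truebias}, because $\ell/n\le\ell^{-2}\le\vep$.

\medskip
\noindent{\bf Step 1 (lower bound).}
Let
$$
K=\Big\lfloor\frac{\log N}{3\log n}\Big\rfloor\ge\frac{\log N}{6\log n},\qquad\tau=\tfrac14\min\{1,K\vep\}.
$$
Multiply by $\tau$ the losses of the machine of Theorem \ref{thmB}. Condition \eqref{box} holds because $\log(1+|\Theta|)\le n^{3K}\le N$. The machine is $(\ell,\vep)$-learnable because
$$
\frac\tau{6K}+\frac{3\tau}{\sqrt\ell}\le\frac\vep{24}+\frac{3\vep}4\le\vep .
$$
Finally $U_n\ge\tau/24$, which gives the stated bound.

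\medskip
\noindent{\bf Step 2 (reduction to a finite machine).}
Consider any machine and law allowed in the theorem. The choice $g_\theta=0$ gives $\overline U_n\le1$. Let $s=N^{-2}$ and let $\Theta'$ be a maximal $s$-separated set for $d_{\psi_1}$. By \eqref{box},
$$
\log|\Theta'|\le N':=2N\log N\le N^2 .
$$
Choose $p:\Theta\to\Theta'$ with $d_{\psi_1}(\theta,p\theta)\le s$. If $\nu\le n^{2N'}\mu$, Jensen's inequality gives
$$
\nu(|Q_\theta-Q_{p\theta}|)\le s\log\nu\big(e^{|Q_\theta-Q_{p\theta}|/s}\big)\le s(2N'\log n+\log2)\le\frac{2\log^2N}N\le\vep .
$$
The last step uses $N\ge17^3$ and $\vep\ge N^{-1/18}$. So, for these laws, the rule $p\hat\theta$ learns $\Theta'$ to accuracy $2\vep$.

Apply Theorem \ref{thmC} to $\Theta'$ with $r=\sqrt n$. Our assumptions give $\ell r/n\le\vep$ and
$$
\frac{2\ell\log n}n\le\vep^2\,\frac{2\log n}{n^{1/3}}\le4\vep^2 .
$$
We obtain minorants $(g'_{\theta'})_{\theta'\in\Theta'}$ for which the expression defining $\overline U_n$ is at most $C\vep\log N/\log n$.

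\medskip
\noindent{\bf Step 3 (conclusion).}
Put $g_\theta=g'_{p\theta}+Q_\theta-Q_{p\theta}\le Q_\theta$. We have $R_*\le\min_{\Theta'}R$ and $\mu(g_\theta)\ge\mu(g'_{p\theta})-s$. Let $H(u)=\log(1+\mathcal P(\Theta,d_{\psi_1},u))$. The chaining estimate \cite[Theorem 3.3(4)]{WY}, with both of its radii equal to $s$, gives
$$
\ee\sup_{d_{\psi_1}(\theta,\theta')\le s}|(L_n-\mu)(Q_\theta-Q_{\theta'})|\le C\int_0^s\Big(\sqrt{\frac{H(u)}n}+\frac{H(u)}n\Big)du .
$$
By \eqref{box} this is at most $CNs\log(1/s)\le C\vep$. Hence $\overline U_n\le C\vep\log N/\log n$, and the proof is complete. \qed

\end{document}
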